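# The Size of the Model Set in Online Stabilization of Underactuated Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stabilization by convex body chasing requires a known convex set of models $[A\ B]$, all stabilizable and of norm at most $\kappa$. We ask how large this set can be when there are $n$ states and $m\le n$ inputs. Once $L=\min\{\kappa,n/m\}$ exceeds an absolute constant, the largest such set fills a fraction $L^{-\Theta(n^2)}$ of the ball of radius $\kappa$. If $n/m$ is sufficiently large in terms of $\kappa$, the set has no more volume than a ball of absolute constant radius. Up to that constant, it is then no larger than the set of strict contractions, which need no control. On a convex subset of the ball larger than the optimum, no deterministic controller has a uniform state bound, even for time-invariant controllable plants. The results are asymptotic, since the absolute constants are large.

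## I. Introduction

Consistent model chasing controls an unknown system without identifying it. The controller selects a model that explains the observations, changes that model as little as possible, and applies a feedback designed for it [2], [3]. Yu, Gupta and Wierman [1] extended this method to the linear time-varying (LTV) system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$

They bound the state in terms of the variation of $\theta_t=[A_t\ B_t]$, without offline data or an initial stabilizing gain. The prior knowledge they use is a polytope $\Theta$ that contains every $\theta_t$ and consists of stabilizable models. They allow $\Theta$ to be large, and their Remark 1 proposes disregarding singular points when no such polytope is available. The reach of their theorem therefore depends on how large $\Theta$ can be.

**Convex parameter sets** are also assumed in classical projection-based adaptive control [4]. Nonconvex sets can be handled by switching among several estimators [5] or among finitely many controllers [6]. These results do not quantify how much one convex piece can contain.

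**Lower bounds** for learning to stabilize concern other quantities. They show exponential transients [7], exponential sample complexity with few inputs [8], and an exponential input range when unstable modes outnumber inputs [9]. The distance to uncontrollability [10] limits the radius of a ball of controllable models, but it does not limit the volume of a general convex set. Dimension bounds for matrix spaces that avoid multiple eigenvalues [11] do not limit volume either. We know of no earlier bound on the volume of a convex set of stabilizable pairs.

This paper determines the order of the exponent of that volume. Theorem 1 shows that underactuation forces $\Theta$ to shrink by a power of $\min\{\kappa,n/m\}$ per coordinate. Theorem 2 gives the optimal size up to a constant factor in radius when $n/m$ is very large. Theorem 3 constructs a set whose loss is only polynomial in $n/m$. Corollary 2 shows that changing the algorithm does not permit a larger convex set.

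The proof combines a second-order optimality condition for the entropic barrier [12] with an estimate for compressed resolvents. Using exponential tilts to study the covariance of a convex body goes back to Klartag [13]. The resolvent estimate borrows the regularized logarithmic potential from the theory of Brown measure [14], and the identification of degree with total curvature from [15].

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values are ordered as $s_1\ge s_2\ge\cdots$. Put $N=n(n+m)$ and $\mathbb B_\kappa=\{\theta\in\mathbb R^{n\times(n+m)}:\|\theta\|\le\kappa\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Preliminaries

### A. Stability and model assumptions

Throughout, $1\le m\le n$, $\kappa\ge1$, $x_0=0$ and $\|w_t\|_\infty\le W$, where $W>0$.

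**Definition 1.** A set $\Theta\subset\mathbb B_\kappa$ is *admissible* if it is convex and all its elements are stabilizable.

Assumption 2 of [1] asks for an admissible polytope. Under it, Theorem 1 of [1] gives

$$\|x_t\|\le Wc_1\sum_{s<t} c_2^{\Delta_{[s,t-1]}}\rho^{\,t-s}. \tag{2}$$

Here $\Delta_{[s,t-1]}$ is the variation of the model on $[s,t-1]$, and the constants $c_1$, $c_2$ and $\rho<1$ depend on $\Theta$.

**Definition 2.** The *radius* of $\Theta$ is $\operatorname{rad}\Theta=(\operatorname{vol}\Theta/\operatorname{vol}\mathbb B_1)^{1/N}$. Let $R(n,m,\kappa)$ be the supremum of $\operatorname{rad}\Theta$ over admissible sets.

Inner approximation shows that the supremum over admissible polytopes is the same. Also $R\ge1$, because the interior of $\mathbb B_1$ is admissible.

By the Hautus test, $[A\ B]$ is stabilizable if and only if $[A-\lambda I\ \ B]$ has full row rank for all complex $|\lambda|\ge1$. Our upper bounds use only the consequence

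$$\dim\ker(\lambda I-A)\le m\qquad\text{for all }|\lambda|\ge1. \tag{3}$$

### B. Convex bodies and Gaussian measure

On any space of real matrices, $\gamma$ denotes the centered Gaussian measure with variance $1/n$ in each Frobenius-orthonormal direction. A *symmetric body* is a compact convex set $K=-K$ with nonempty interior. We use the following standard facts [12], [16]–[18].

**(F1) Slices.** Among the slices of a symmetric body parallel to a subspace, the central one has the largest Gaussian measure. In particular, its measure within the subspace is at least $\gamma(K)$.

**(F2) Entropic barrier.** Let $\nu$ be $\gamma$ conditioned on a symmetric body $K$. Let $\Gamma$ be the Legendre transform of $\xi\mapsto\log\int e^{\langle\xi,E\rangle}d\nu(E)$. Then $\Gamma\ge0=\Gamma(0)$, and $\Gamma$ is smooth in $\operatorname{int}K$ and tends to infinity at the boundary. Each interior point $E$ is the mean of an exponential tilt $\nu_E$ of $\nu$, and

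$$\Gamma(E)=\mathrm{KL}(\nu_E\|\nu),\qquad \nabla^2\Gamma(E)=\operatorname{Cov}(\nu_E)^{-1}.$$

**(F3) Blaschke–Santaló.** A symmetric body in dimension $q$ and its polar satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(2\pi e/q)^q$.

**(F4) Weyl.** For $p>0$, the eigenvalues of a matrix $X$ satisfy $\sum_i|\lambda_i|^p\le\sum_i s_i(X)^p$.

**(F5) Chevet.** If $G$ has independent standard normal entries, then

$$\mathbb E\|XGY\|\le C(\|X\|_F\|Y\|+\|X\|\|Y\|_F).$$

The complex case follows by taking real and imaginary parts of $X$ and $Y$.

**(F6) Volume of the ball.** $c/\sqrt n\le(\operatorname{vol}\mathbb B_1)^{1/N}\le C/\sqrt n$.

## III. Main Results

**Theorem 1 (Polynomial shrinkage).** With $L=\min\{\kappa,n/m\}$,

$$R(n,m,\kappa)\le C\kappa L^{-1/650}.$$

**Theorem 2 (Saturation).** If $\kappa\ge2$ and $\log(n/m)\ge C\kappa^2\log^2\kappa$, then

$$1\le R(n,m,\kappa)\le C.$$

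The bound in Theorem 2 does not depend on $\kappa$. It is attained, up to the constant, by the ball $\mathbb B_{1/2}$. On that ball the input $u_t=0$ keeps the state bounded under arbitrary variation.

**Theorem 3 (Construction).** If $J=n/m\ge2$, then

$$R(n,m,\kappa)\ge c\kappa(J\log J)^{-1/4}.$$

Theorems 1 and 3, together with $R\ge1$ and $n^2\le N\le2n^2$, give the following.

**Corollary 1 (Largest model set).** If $L$ exceeds an absolute constant, then

$$L^{-Cn^2}\le\sup_{\Theta\text{ admissible}}\frac{\operatorname{vol}\Theta}{\operatorname{vol}\mathbb B_\kappa}\le L^{-cn^2}.$$

The next corollary shows that a bound such as (2) cannot be extended to a larger convex set by disregarding its singular points.

**Corollary 2 (All controllers).** Let $\Theta\subset\mathbb B_\kappa$ be convex with $\operatorname{rad}\Theta>R(n,m,\kappa)$. For every deterministic causal controller and every $b>0$, there are a controllable time-invariant plant in $\Theta$ and disturbances bounded by $W$ such that $\|x_t\|>b$ for some $t$.

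*Proof.* Some $\theta=[A\ B]\in\Theta$ is not stabilizable. Thus $y^*A=\lambda y^*$ and $y^*B=0$ for some $y\ne0$ and $|\lambda|\ge1$. Fix $i$ with $y_i\neq0$. Run the controller on $\theta$ with $w_t=\pm\frac W2e_i$, choosing the sign so that

$$|y^*x_{t+1}|^2\ge|y^*x_t|^2+W^2|y_i|^2/4.$$

The state norm exceeds $b$ after finitely many steps.

Controllable pairs are dense in $\Theta$, since $\Theta$ is convex with positive volume. A controllable $\theta'\in\Theta$ produces the same finite trajectory under the disturbances $w_t+(\theta-\theta')[x_t;u_t]$. These are bounded by $W$ when $\theta'$ is close enough to $\theta$. ∎

### A. Volume analysis

No single value of $\lambda$ explains Theorems 1 and 2. For any fixed $\lambda$, one of the two balls of radius $\kappa/3$ centered at $[\pm\frac23\kappa I\ \ 0]$ passes the Hautus test at $\lambda$. We must therefore accumulate constraints from many modes.

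The first lemma gives the constraint from one mode. For a subspace $U\subset\mathbb R^d$, let $\mathcal M_U$ be the space of real $d\times d$ matrices whose rows and columns are orthogonal to $U$. Put $C_1=100e^{16}$.

**Lemma 1 (Cost of one mode).** Let $m\le n/100$, $3n/4\le d\le n$ and $\beta\ge C_1$. Let $K\subset\mathbb R^{d\times d}$ be a symmetric body of matrices of norm at most one. Suppose that $S\in\mathbb C^{d\times d}$ satisfies:

1. $\dim\ker(S-E)\le m$ for all $E\in K$;
2. at least $4m$ singular values of $S$ are at most $1/\beta$;
3. $\|z^*S\|\le3\|z\|$ on a subspace $\mathcal Z_0$ of complex dimension at least $n/2$.

Then there is a subspace $U\subset\mathbb R^d$ of dimension $8m$ such that

$$\gamma(K)\le(C_1/\beta)^{mn/5}\,\gamma(K\cap\mathcal M_U),$$

where the last measure is taken within $\mathcal M_U$.

*Proof.* See Appendix A.

The second lemma is used to find further modes after some directions have been discarded.

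**Lemma 2 (Compressed resolvent).** Let $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, and let $V\in\mathbb R^{n\times d}$ have orthonormal columns. Put

$$H(\lambda)=V^\top(\lambda I-A)^{-1}V.$$

Let $0<r\le1\le\beta$ and $1\le p\le d$. Suppose that $s_p(H(\lambda))\le\beta$ whenever $r\le|\lambda|\le2$ and $\lambda$ is not an eigenvalue of $A$. Then, for every integer $j\ge0$,

$$\|V^\top A^jV\|_*\le5n\beta\big(r^{j+1}+2^j(p/n)^{1/4}\big).$$

*Proof.* See Appendix B.

*Proof sketch for Theorems 1 and 2.* After rescaling and symmetrizing, $\Theta$ is replaced by $A+K$ with $K$ a symmetric body. We restrict the perturbations to the form $VEV^\top$, starting from $V=I$.

Whenever $H(\lambda)$ has $4m$ large singular values at an unstable $\lambda$, Lemma 1 applies to $S=H(\lambda)^{-1}$. It removes $8m$ columns from $V$ and gains a factor $\beta^{-\Omega(mn)}$.

For a suitable $\beta$, Lemma 2 with $j=0$ shows that this process cannot stop before $n/4$ columns are removed. This proves Theorem 1.

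For Theorem 2 we take $j$ large. An early stop then forces most eigenvalues of $A$ to be small. If this happens at every center in $A+K/2$, the form $\operatorname{tr}E^2$ is small on $K$, and (F3) bounds the volume. The full proofs are in Appendices C and D.

## IV. Examples

### A. Example 1: A wide convex set of controllable models

This example proves Theorem 3. Put $h=J^{-1/2}$, and split $n=n_1+\dots+n_m$ with $1\le n_i\le2J$. For each $i$, choose $n_i$ distinct points $\mu_a$ of the lattice $h(\mathbb Z+\mathrm i\mathbb Z)$. Take them of modulus at most $C$ and closed under conjugation.

The single-input pair $(\operatorname{diag}(\mu_a),h\mathbf 1)$ is unitarily equivalent to a real pair. Let $\theta_0$ be the direct sum of these $m$ real pairs. Then $C_2:=\|\theta_0\|+1\le C$. Write $M_\lambda=\theta_0-[\lambda I\ \ 0]$.

*Singular values.* In one block, let $d_a=|\mu_a-\lambda|$, and let $a_0$ minimize $d_a$. By lattice spacing, the $q$-th smallest of the remaining distances is at least $ch\sqrt q$. Hence

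$$\sum_{a\ne a_0}d_a^{-2}\le CJ\log J,\qquad \sum_{a\ne a_0}d_a^{-1}\le CJ.$$

Suppose $y$ is supported on this block and $\|y^*M_\lambda\|=1$. In the diagonal coordinates, $\sum_a d_a^2|y_a|^2\le1$ and $|\sum_a y_a|\le\sqrt J$. Cauchy–Schwarz bounds $\sum_{a\ne a_0}|y_a|$ by $C\sqrt{J\log J}$, and the same bound for $|y_{a_0}|$ follows. Thus every singular value of $M_\lambda$ is at least

$$\delta=c(J\log J)^{-1/2}.$$

The ordered singular values of each block also dominate the ordered $d_a$. Therefore

$$\sum_i s_i(M_\lambda)^{-1}\le m(1/\delta+CJ)\le Cn.$$

*The convex set.* Factor $M_\lambda=P_\lambda Q_\lambda$ with $P_\lambda\succ0$ and $Q_\lambda Q_\lambda^*=I$. Let $\mathcal N$ be a $\delta/4$-net of the disk $|\lambda|\le C_2$, with at most $CJ\log J$ points. Define

$$K=\big\{E\in\mathbb B_1:\ \|P_\lambda^{-1/2}EQ_\lambda^*P_\lambda^{-1/2}\|\le\tfrac12\ \text{ for all }\lambda\in\mathcal N\big\}.$$

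If $E\in K$, $\lambda\in\mathcal N$, $|\lambda'-\lambda|\le\delta/4$ and $\|y\|=1$, then

$$\operatorname{Re}\,y^*(M_{\lambda'}+E)Q_\lambda^*y\ge\tfrac12y^*P_\lambda y-\delta/4>0.$$

The state matrix of $\theta_0+E$ has no eigenvalue outside the disk. So every element of $\theta_0+K$ is controllable.

*Its volume.* Let $G$ be a standard Gaussian $n\times(n+m)$ matrix. By (F5), $\|P_\lambda^{-1/2}GQ_\lambda^*P_\lambda^{-1/2}\|$ has mean at most $C\sqrt{n/\delta}$. It is also $1/\delta$-Lipschitz in $G$. Gaussian concentration and a union bound over $\mathcal N$ add at most $C\sqrt{\log J}/\delta\le C\sqrt{n/\delta}$.

Since also $\mathbb E\|G\|\le C\sqrt n$, we have $c\sqrt{\delta/n}\,G\in K$ with probability at least $1/2$. Bounding the Gaussian density by its maximum gives $\operatorname{vol}K\ge(c\sqrt{\delta/n})^N$.

Controllability is invariant under scaling, so $(\kappa/C_2)(\theta_0+K)$ is admissible. By (F6), its radius is at least $c\kappa\sqrt\delta$. ∎

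The center $\theta_0$ lies within $\sqrt{2/J}$ of an uncontrollable pair: set to zero the input entries of one real mode or one conjugate pair. For large $J$, this set is therefore much wider than any ball of controllable models with the same center.

### B. Example 2: A box of parameters

The simulations in [1] use the parameter range $[-2,3]$. Consider the box $[-2,3]^{n\times(n+m)}$. At least three quarters of its volume lies within operator distance $\kappa=C\sqrt n$ of its center [18].

The center has rank one. Subtracting it therefore preserves (3) with $m+1$ in place of $m$. The proof of Theorem 1 uses stabilizability only through (3), so it applies with

$$L=\min\{\kappa,n/(m+1)\}\ge\tfrac12\sqrt{n/m}.$$

By (F6), a convex set of stabilizable models meets this part of the box in at most a fraction $(C(m/n)^{1/1300})^N$ of the box's volume. Covering half of the box thus requires at least

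$$\tfrac14\big(c\,(n/m)^{1/1300}\big)^N$$

such sets. With one input this is $n^{\Omega(n^2)}$, although almost every point of the box is controllable.

## V. Concluding Remarks

With few inputs, a convex set of stabilizable models carries substantial prior information. For large $L$, it confines the plant to a fraction $L^{-\Omega(n^2)}$ of the norm ball, and this order is optimal.

These results concern convex sets in the coordinates $[A\ B]$. They do not exclude controllers for nonconvex sets or for other parametrizations.

We have not found the exact power of $n/m$, for which our bounds give $1/650$ and $1/4$. The condition on $n/m$ in Theorem 2 is also much stronger than Theorem 3 shows to be necessary. We conjecture that $R$ equals $1+\kappa(m/n)^{1/4}$ up to logarithmic factors.

## Appendix

### A. Proof of Lemma 1

Call a subspace of $\mathbb C^d$ *isotropic* if $z^\top z'=0$ for all $z,z'$ in it. Every subspace of dimension $q$ contains an isotropic subspace of dimension $\lfloor q/2\rfloor$. Isotropy will let us solve complex equations with real perturbations.

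**A minimization problem.** Let $\mathcal Y$ be the compact set of $Y\in\mathbb C^{d\times2m}$ with $Y^*Y=I$ and $Y^\top Y=0$. By hypothesis 1 and compactness, there is $\epsilon\in(0,1/\beta]$ such that, for each $E\in K$, at most $m$ singular values of $S-E$ are below $\epsilon$. With $\Gamma$ from (F2), define

$$\phi(X)=\operatorname{tr}(XX^*+\epsilon^2I)^{1/2},\qquad \Psi(Y,E)=n\beta\,\phi\big(Y^*(S-E)\big)+\Gamma(E).$$

The function $\Psi$ attains its minimum on $\mathcal Y\times\operatorname{int}K$, say at $(Y,E_0)$.

By hypothesis 2, some $Y_0\in\mathcal Y$ has $\|Y_0^*S\|\le1/\beta$. Comparison with $(Y_0,0)$ gives

$$\Gamma(E_0)\le2\sqrt2\,mn\le3mn. \tag{4}$$

Put $M=S-E_0$, $X=Y^*M$ and $\Sigma=\operatorname{Cov}(\nu_{E_0})$. The gradient of $\phi$ at $X$ is

$$\Pi=(XX^*+\epsilon^2I)^{-1/2}X.$$

By interlacing, at least $m$ of the $2m$ singular values of $X$ are at least $\epsilon$. Hence $\|\Pi\|\le1$ and $s_m(\Pi)\ge1/\sqrt2$.

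**The second-order condition.** Choose an isotropic subspace $\mathcal Z\subset\mathcal Z_0$ orthogonal to the columns of $Y$ and $\bar Y$, with

$$\dim\mathcal Z\ge\lfloor(n/2-4m)/2\rfloor\ge n/5.$$

Let $Z\in\mathbb C^{d\times2m}$ have columns in $\mathcal Z$. Let $D$ be any real matrix with $Y^*D=Z^*M$. For real $\tau$,

$$Y_\tau=(Y+\tau Z)(I+\tau^2Z^*Z)^{-1/2}\in\mathcal Y,$$

and

$$(Y+\tau Z)^*(M-\tau D)=X-\tau^2Z^*D.$$

Left multiplication by a contraction does not increase $\phi$. For small $\tau$ we therefore have

$$\Psi(Y,E_0)\le\Psi(Y_\tau,E_0+\tau D)\le n\beta\,\phi(X-\tau^2Z^*D)+\Gamma(E_0+\tau D).$$

Average over $\pm\tau$, expand to second order and use (F2). This yields

$$\langle D,\Sigma^{-1}D\rangle\ge2n\beta\operatorname{Re}\operatorname{tr}(Z^*D\Pi^*). \tag{5}$$

**Directions of small variance.** Let $U\subset\mathbb R^d$ have dimension $8m$ and contain the real and imaginary parts of the columns of $Y$ and $\Pi^*$. Put $\mathcal F=\mathcal M_U^\perp$, and define

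$$D(Z)=2\operatorname{Re}(YZ^*M)+2\operatorname{Re}(Z\Pi).$$

The first term has columns in $U$ and the second has rows in $U$, so $D(Z)\in\mathcal F$. Isotropy and orthogonality give

$$Y^*D(Z)=Z^*M,\qquad Z^*D(Z)=Z^*Z\Pi.$$

Hypothesis 3 and $\|E_0\|\le1$ give $\|D(Z)\|_F\le10\|Z\|_F$.

Now restrict to $Z=Z_1O^*$. Here $O$ consists of the top $m$ left singular vectors of $\Pi$, and $Z_1$ has $m$ columns in $\mathcal Z$. These $Z$ form a real vector space of dimension at least $2mn/5$. On this space,

$$\operatorname{Re}\operatorname{tr}(Z^*D(Z)\Pi^*)=\|Z\Pi\|_F^2\ge\tfrac12\|Z\|_F^2.$$

In particular, the real-linear map $Z\mapsto D(Z)$ is injective there.

Every $D'\in\mathcal M_U$ satisfies $Y^*D'=0$ and $D'\Pi^*=0$. So (5) applies to $D(Z)+D'$ and gives

$$\min_{D'\in\mathcal M_U}\big\langle D(Z)+D',\,\Sigma^{-1}(D(Z)+D')\big\rangle\ge\frac{n\beta}{100}\|D(Z)\|_F^2.$$

By the Schur complement formula, the left side equals $\langle D(Z),\Sigma_{\mathcal F}^{-1}D(Z)\rangle$. Here $\Sigma_{\mathcal F}$ is the covariance of the marginal $\eta$ of $\nu_{E_0}$ on $\mathcal F$. Thus $n\Sigma_{\mathcal F}$ has at least $2mn/5$ eigenvalues that are at most $100/\beta$.

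**From variance to measure.** Let $v_i$ be the eigenvalues of $n\Sigma_{\mathcal F}$. The Gaussian maximizes entropy for a given covariance, so

$$\mathrm{KL}(\eta\|\gamma)\ge\frac12\sum_i(v_i-1-\log v_i)\ge\frac{mn}5\log\frac{\beta}{100e}.$$

Given its $\mathcal F$-component, $\nu_{E_0}$ is supported on a slice of $K$ parallel to $\mathcal M_U$. The chain rule and (F1) therefore give

$$\mathrm{KL}(\nu_{E_0}\|\gamma)\ge\mathrm{KL}(\eta\|\gamma)-\log\gamma(K\cap\mathcal M_U).$$

On the other hand, (4) gives

$$\mathrm{KL}(\nu_{E_0}\|\gamma)=\Gamma(E_0)-\log\gamma(K)\le3mn-\log\gamma(K).$$

Combining the last three displays proves the lemma. ∎

### B. Proof of Lemma 2

Put $q=(p/n)^{1/4}$ and $\epsilon=q/\beta\le1$. Define

$$T=(I+\epsilon^2H^*H)^{-1},\qquad \tilde T=(I+\epsilon^2HH^*)^{-1},$$

so that $HT=\tilde TH$. Write $H'=dH/d\lambda$. Away from the spectrum of $A$, differentiation gives

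$$\omega:=\partial\bar\partial\log\det(I+\epsilon^2H^*H)=\epsilon^2\|T^{1/2}H'^*\tilde T^{1/2}\|_F^2$$

and

$$\bar\partial(HT)=-\epsilon^2(HT^{1/2})(T^{1/2}H'^*\tilde T^{1/2})(\tilde T^{1/2}H). \tag{6}$$

**Total curvature.** Consider

$$u(\lambda)=\log\big(|\det(\lambda I-A)|^2\det(I+\epsilon^2H^*H)\big).$$

Every minor of $H$, multiplied by $\det(\lambda I-A)$, is a bordered determinant and hence a polynomial. By Cauchy–Binet, $u$ is the logarithm of a sum of squared moduli of polynomials. So $u$ is subharmonic on $\mathbb C$.

Since $u=2n\log|\lambda|+o(1)$ at infinity, its Laplacian has total mass $4\pi n$. Off the spectrum, that Laplacian equals $4\omega$. With respect to area, we obtain

$$\int_{\mathbb C}\omega\le\pi n. \tag{7}$$

**A pointwise bound.** On the annulus $r\le|\lambda|\le2$, each outer factor in (6) has singular values $s_i/\sqrt{1+\epsilon^2s_i^2}$, where $s_i=s_i(H)$. Their fourth powers sum to at most

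$$p\epsilon^{-4}+n\beta^4=2n\beta^4.$$

Hölder's inequality for Schatten norms, with exponents $4,2,4$, then gives

$$\|\bar\partial(HT)\|_*\le q\beta\sqrt{2n\omega}. \tag{8}$$

**Integration.** The function $HT$ is bounded, so small circles around the eigenvalues of $A$ contribute nothing in Stokes' formula. By a limiting argument we may assume that no eigenvalue has modulus $r$. Then

$$\frac1{2\pi\mathrm i}\oint_{|\lambda|=2}\lambda^jHT\,d\lambda=\frac1{2\pi\mathrm i}\oint_{|\lambda|=r}\lambda^jHT\,d\lambda+\frac1\pi\int_{r<|\lambda|<2}\lambda^j\bar\partial(HT).$$

We estimate the three terms in nuclear norm.

- On the outer circle, $\|H\|\le1$, so $\|H-HT\|_*\le n\epsilon^2$. The left side therefore differs from $V^\top A^jV$ by at most $2^{j+1}n\epsilon^2\le2^{j+1}n\beta q$.
- On the inner circle, $\|HT\|_*\le p/(2\epsilon)+n\beta\le2n\beta$. This term is at most $2n\beta r^{j+1}$.
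- By (7) and Cauchy–Schwarz, the integral of $\sqrt\omega$ over the annulus is at most $2\pi\sqrt n$. By (8), the area term is at most $2^{j+1}\sqrt2\,n\beta q$.

Adding these estimates proves the lemma, since $2+2\sqrt2<5$. ∎

### C. Auxiliary results

Put $r=1/\kappa$. Call $(A,K)$ a *reduced pair* if $A\in\mathbb R^{n\times n}$, $K\subset\mathbb R^{n\times n}$ is a symmetric body, and every $E\in K$ satisfies

$$\|E\|\le1,\qquad\|A+E\|\le1,\qquad\dim\ker(\lambda I-A-E)\le m\ \text{ for all }|\lambda|\ge r.$$

**Lemma 3 (Symmetrization).** For every compact admissible $\Theta$ of positive volume, there is a reduced pair $(A,K)$ with

$$(\operatorname{rad}\Theta/\kappa)^N\le C^N\gamma(K).$$

*Proof.* Let $\Theta'=\Theta/\kappa$. We use the averaging argument of [19]. The function $z\mapsto\operatorname{vol}(\Theta'\cap(z-\Theta'))$ has integral $(\operatorname{vol}\Theta')^2$ and is supported on $2\Theta'$. So some $\theta=[A\ B]\in\Theta'$ makes the symmetric body

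$$K'=(\Theta'-\theta)\cap(\theta-\Theta')$$

satisfy $\operatorname{vol}K'\ge2^{-N}\operatorname{vol}\Theta'$.

Since $\theta\pm K'\subset\mathbb B_1$, we have $K'\subset\mathbb B_1$. Its elements thus have squared Frobenius norm at most $n$, and

$$\gamma(K')\ge e^{-n^2/2}(n/2\pi)^{N/2}\operatorname{vol}K'.$$

Let $K=\{E:[E\ \ 0]\in K'\}$. By (3), $(A,K)$ is reduced. By (F1), $\gamma(K)\ge\gamma(K')$. The claim now follows from (F6). ∎

**Lemma 4 (Dichotomy).** Let $(A,K)$ be reduced, with $m\le n/100$. Let $0<\alpha\le1/4$ and $\beta\ge C_1$. Then at least one of the following holds:

(a) $\gamma(K)\le(C_1/\beta)^{\alpha n^2/40}$.

(b) There is $V\in\mathbb R^{n\times d}$ with orthonormal columns and $d\ge(1-\alpha)n$ such that, for all $j\ge0$,

$$\|V^\top A^jV\|_*\le5n\beta\big(r^{j+1}+2^j(4m/n)^{1/4}\big).$$

*Proof.* Suppose that (b) fails. Take any $V$ with $d\ge(1-\alpha)n$ orthonormal columns, and put $K_V=\{E:VEV^\top\in K\}$.

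By Lemma 2 with $p=4m$, there is a non-eigenvalue $\lambda$ with $r\le|\lambda|\le2$ and $s_{4m}(H(\lambda))>\beta$. The rational function $\det H$ is not identically zero. After a small change of $\lambda$, we may therefore define $S=H(\lambda)^{-1}$.

We check the hypotheses of Lemma 1 for $S$ and $K_V$. Hypothesis 2 is immediate. Hypothesis 1 follows from

$$\dim\ker(S-E)=\dim\ker(I-H(\lambda)E)=\dim\ker(\lambda I-A-VEV^\top)\le m.$$

For hypothesis 3, let $\mathcal Z_0$ consist of those $z$ for which $z^*V^\top(\lambda I-A)=w^*V^\top$ for some $w$. This imposes $n-d$ linear conditions, so $\dim\mathcal Z_0\ge2d-n\ge n/2$. For such $z$ we have $z^*=w^*H(\lambda)$. Hence $\|z^*S\|=\|w\|\le3\|z\|$.

Lemma 1 now supplies a matrix $V'$ with $d-8m$ orthonormal columns such that

$$\gamma(K_V)\le(C_1/\beta)^{mn/5}\gamma(K_{V'}).$$

Starting from $V=I$, this step can be performed at least $\alpha n/(8m)$ times. Multiplying the inequalities gives (a). ∎

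### D. Proofs of Theorems 1 and 2

By inner approximation, it suffices to treat compact admissible sets of positive volume. Let $(A,K)$ be the pair from Lemma 3.

**Proof of Theorem 1.** Since $R\le\kappa$, we may assume $L\ge(20C_1)^4$ by enlarging $C$. Apply Lemma 4 with $\alpha=1/4$ and $\beta=L^{1/4}/20$. Alternative (b) with $j=0$ would give

$$\frac34\le\frac dn\le5\beta(1+\sqrt2)L^{-1/4}=\frac{1+\sqrt2}4,$$

which is false. Hence

$$\gamma(K)\le(20C_1L^{-1/4})^{n^2/160}.$$

Because $N\le1.01n^2$, Lemma 3 gives $\operatorname{rad}\Theta\le C\kappa L^{-1/650}$. ∎

**Proof of Theorem 2.** Put $\alpha=r^2\le1/4$. Let $j$ be the least integer such that $\beta:=2^j\ge C_1\kappa^{40\kappa^2}$. Then

$$(C_1/\beta)^{\alpha/40}\le r,\qquad 10\cdot2^{-j}\le\alpha.$$

Since $j\le C\kappa^2\log\kappa$, the hypothesis of the theorem ensures $n/m\ge4(2\kappa)^{4j}$. Equivalently, $2^j(4m/n)^{1/4}\le r^j$. We claim that

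$$\gamma(K)\le(Cr)^{n^2}. \tag{9}$$

For each $E_0\in K/2$, the pair $(A+E_0,K/2)$ is reduced. If alternative (a) of Lemma 4 holds for one of these pairs, then

$$\gamma(K)\le2^{n^2}\gamma(K/2)\le(2r)^{n^2},$$

and (9) follows.

Otherwise, every $A'\in A+K/2$ has a matrix $V$ as in (b). For this $V$,

$$\|V^\top A'^jV\|_*\le10n(2r)^j.$$

At most $\alpha n$ singular values of $V^\top A'^jV$ can then exceed $(4r)^j$. The matrix $A'^j$ differs from $VV^\top A'^jVV^\top$ by rank at most $2\alpha n$. So at most $3\alpha n$ singular values of $A'^j$ exceed $(4r)^j$, and none exceeds one.

Apply (F4) to $A'^j$ with exponent $2/j$. It gives

$$|\operatorname{tr}A'^2|\le\sum_i|\lambda_i(A')|^2\le3\alpha n+16r^2n=19r^2n.$$

For $E\in K/2$ we have

$$\operatorname{tr}E^2=\tfrac12\operatorname{tr}(A+E)^2+\tfrac12\operatorname{tr}(A-E)^2-\operatorname{tr}A^2.$$

Thus $|\operatorname{tr}E^2|\le152r^2n$ for all $E\in K$. By polarization, $|\operatorname{tr}(EF)|\le304r^2n$ for all $E,F\in K$.

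The set of transposes of elements of $K$ therefore lies in $304r^2n\,K^\circ$. Transposition preserves volume, so (F3) gives

$$\operatorname{vol}K\le(Cr/\sqrt n)^{n^2}.$$

The density of $\gamma$ is at most $(n/2\pi)^{n^2/2}$, which proves (9).

Finally, Lemma 3 and (9) give

$$\operatorname{rad}\Theta\le C\kappa^{1-n^2/N}=C\kappa^{m/(n+m)}.$$

The right side is at most an absolute constant, because $n/m\ge\log\kappa$. ∎
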